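# Uncertainty propagation over long time horizons: Polynomial degree bounds for sum-of-squares certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-of-squares programs give rigorous bounds on future expectations for polynomial ODEs whose initial state has known mean and covariance. We estimate the polynomial degree they need in terms of the time horizon $T$. For every system evolving in a compact set, the method is backward stable: its bound is, up to $\epsilon$, at least as tight as the exact worst case under disturbances of size $\delta$ *relative to the current spread of the ensemble*. The degree required is polynomial in $T$, $1/\epsilon$, $1/\delta$ and a transient growth factor, however small the initial variance is. A converse holds on invariant convex sets, where the optimal degree is polynomially equivalent to a condition number of the forecast. For the chaotic Lorenz system and a typical mean, any fixed accuracy is reached with degree polynomial in $T$, uniformly in the variance. In contrast, a planar system with a saddle connection needs degree exponential in $T$.

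## I. Introduction

How does the cost of a rigorous forecast grow with its lead time? Covella and Fantuzzi [1] bound the time-$T$ expectation of an observable, given only a few moments of the initial state, by optimizing auxiliary functions of degree $\omega$ under sum-of-squares (SOS) constraints. Their method is dual to that of [2]; see [3] for a version that bounds probabilities. On compact sets the bounds become sharp as $\omega\to\infty$. The computations in [1] need larger $\omega$ at larger $T$, yet perform well on the Lorenz system. Whether this can persist depends on how fast $\omega$ must grow.

Available convergence rates for such hierarchies [4], [5] fix the problem, approximate an optimal auxiliary function by polynomials, and apply an effective Positivstellensatz such as [6]. For chaotic dynamics this strategy incurs two exponential losses. First, the natural auxiliary function is the observable composed with the flow, and its derivatives grow exponentially in $T$. Second, a forecast is informative at time $T$ only if the initial standard deviation $\sigma$ is exponentially small, and the multipliers of the moment constraints can be as large as $\sigma^{-2}$. Exponential degree bounds also arise for polynomial Lyapunov functions [7]. We know of no earlier degree bound that is polynomial in the horizon for a chaotic system.

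This work removes both losses. Theorem 1 applies to every polynomial ODE evolving in a compact set, and compares the SOS bound with the exact answer to a slightly perturbed problem. Theorem 2 is a converse. Theorem 3 shows that semidefinite programs of size polynomial in $T$ solve the Lorenz forecasting problem before, during and after the loss of predictability. Theorem 4 gives a non-chaotic system for which exponential degree is necessary. All results concern the hierarchy of [1] without modification.

Several ingredients have precedents. Lipschitz Lyapunov functions are built from pseudo-orbits in [8], and perturbed reachable sets underlie converse barrier theorems [9]. Quadratic forms transported along a trajectory are used in [10], and polynomial approximation that preserves quadratic vanishing in [11]. Lemma 2 is a variant of results in [6], [12], proved with devices found in [6], [13], [14]. What is new is an auxiliary function that passes from exponentially small to macroscopic scales, together with a certificate for it whose degree does not depend on the ratio of these scales.

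## II. Problem statement

Let $\Phi_t$ be the flow of $\dot x=f(x)$, where $f:\mathbb R^n\to\mathbb R^n$ is polynomial. Let $g$ be a polynomial observable and let $T\ge1$. Trajectories starting in $\mathcal X_0$ are assumed to remain in $\mathcal X$ for all positive times. We set $\Omega=[0,T]\times\mathcal X$, with $[0,T]$ described by $t(T-t)\ge0$.

For a set $\mathcal S=\{\phi_1\ge0,\dots,\phi_p\ge0\}$, let $\mathcal Q_\omega(\mathcal S)$ consist of the sums $\varsigma_0+\sum_j\varsigma_j\phi_j$ with SOS $\varsigma_j$ and every summand of degree at most $\omega$. We assume that $\mathcal X_0$ and $\mathcal X$ are *Archimedean*, meaning that for each of them one of these cones contains some $r^2-|x|^2$.

A probability measure on $\mathcal X_0$ is *admissible* if it has mean $m$ and covariance $\Sigma$. We fix $\kappa\ge1$ and $\rho\in(0,1]$, and consider all data satisfying
$$
\kappa^{-2}\sigma^2I\preceq\Sigma\preceq\sigma^2I,\qquad 0<\sqrt{n+2}\,\sigma\le\rho,\qquad B(m,\rho)\subset\mathcal X_0 .\tag{1}
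$$
Positive constants $c,C$ may change from line to line. They depend only on $f$, $g$, $\kappa$, $\rho$ and the descriptions of $\mathcal X_0$ and $\mathcal X$. They never depend on $T$, $m$ or $\sigma$.

The quantity to be bounded is
$$
p^\star=\sup_{\mu\text{ admissible}}\int g\circ\Phi_T\,d\mu .
$$
A quadratic polynomial $q$ has the same expectation $\langle q\rangle$ under all admissible measures. With $\mathcal Lv=\partial_tv+f\cdot\nabla v$, the bound $d^\star_\omega$ is the infimum of $\langle q\rangle$ over quadratics $q$ and polynomials $v(t,x)$ of degree at most $\omega$ such that
$$
-\mathcal Lv\in\mathcal Q_\omega(\Omega),\qquad v(T,\cdot)-g\in\mathcal Q_\omega(\mathcal X),\qquad q-v(0,\cdot)\in\mathcal Q_\omega(\mathcal X_0).\tag{2}
$$
By [1], $d^\star_\omega$ decreases to $p^\star$. For $\epsilon\in(0,1]$, we seek bounds on
$$
\omega_\epsilon=\min\{\omega\ge1:\ d^\star_\omega\le p^\star+\epsilon\}.
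$$
Our lower bounds use only the pointwise inequalities implied by (2), so they hold for any positivity certificate. We will need the following standard facts.

**Lemma 1.** *(i) If $\varphi$ is continuous on $\mathcal X_0$, then*
$$
\sup_{\mu\text{ admissible}}\int\varphi\,d\mu=\inf\{\langle q\rangle:\ q\ge\varphi\text{ on }\mathcal X_0\},
$$
*and finitely supported $\mu$ suffice. (ii) If $q\ge0$ on $\mathcal X_0$ and $\langle q\rangle\le2$, the coefficients of $y\mapsto q(m+\sigma y)$ are bounded by $C$.*

*Proof.* By (1), the uniform law on $m+\Sigma^{1/2}B(0,\sqrt{n+2})$ is admissible. Part (i) is classical moment duality [15]. Part (ii) follows by integrating $q=|q|$ against this law, since all norms on quadratics are equivalent. ∎

## III. Bounds on the degree

Let $\bar x(t)=\Phi_t(m)$ be the nominal trajectory and let $A(t,r)=D\Phi_{t-r}(\bar x(r))$. Define
$$
\Gamma(t)=\max_{0\le r\le t}\|A(r,0)\|,\qquad s(t)=\min\{1,\sigma\Gamma(t)\},\qquad K=\max_{0\le r\le t\le T}\|A(t,r)\|\frac{\Gamma(r)}{\Gamma(t)} .
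$$
The *spread* $s(t)$ is the size of the ensemble predicted by linearization. The *transient growth factor* $K\ge1$ measures how much faster than the ensemble a later disturbance can grow. Exponential instability alone does not make $K$ large. For example, $K=1$ for every linear system with a normal matrix.

Write $\mathcal X^\delta$ for the closed $\delta$-neighbourhood of $\mathcal X$. A *$\delta$-path* is an absolutely continuous $\gamma:[0,T]\to\mathcal X^\delta$ with
$$
\int_0^T\frac{|\dot\gamma-f(\gamma)|}{s(t)}\,dt\le\delta .\tag{3}
$$
Let $p^\star_\delta$ be the supremum of $\mathbb E[g(\gamma(T))]$ over finitely-valued random $\delta$-paths whose initial point has an admissible law. Then $p_0^\star=p^\star$. Our main result is the following.

**Theorem 1.** *For all $\epsilon,\delta\in(0,1]$,*
$$
p^\star\le d^\star_\omega\le p^\star_\delta+\epsilon\qquad\text{whenever}\qquad \omega\ge\left(\frac{2T\min\{K,1/\sigma\}}{\epsilon\delta}\right)^{C}.
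$$

The weight in (3) is essential. While the ensemble is exponentially small, only exponentially small disturbances are admitted, although $\delta$ is only polynomially small in $\omega$.

Perturbed trajectories cannot be eliminated from this statement, because they also bound $d_\omega^\star$ from below.

**Theorem 2.** *If $\mathcal X_0=\mathcal X$ is convex and $\Phi_t(\mathcal X)=\mathcal X$ for all $t$, then $d^\star_\omega\ge p^\star_\delta-CT\omega^4\sigma^{-2}\delta$ for all $\omega\ge1$ and $\delta\in(0,1]$.*

Define the condition number $\mathrm{cond}_\epsilon=\inf\{1/\delta:\ 0<\delta\le1,\ p^\star_\delta\le p^\star+\epsilon\}$. In the setting of Theorem 2, the two results give
$$
c\left(\frac{\epsilon\sigma^2}{T}\,\mathrm{cond}_{2\epsilon}\right)^{1/4}\le\ \omega_\epsilon\ \le\left(\frac{2T}{\epsilon\sigma}\,\mathrm{cond}_{\epsilon/2}\right)^{C}.
$$
The degree is therefore governed by the sensitivity of the worst-case expectation, which can be far smaller than that of individual trajectories.

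Theorem 1 also gives estimates relative to $p^\star$ itself, for arbitrary systems, as long as the dynamics remain predictable.

**Corollary 1.** *(i) Let $0<\eta\le c\sqrt\epsilon/(TK^2)$. Let $\tau$ be the first time in $[0,T]$ at which $s\ge\eta$, with $\tau=T$ if there is none. Then $\omega_\epsilon\le(e^{T-\tau}/\eta)^C$.*

*(ii) Let $\nu$ be an ergodic invariant probability measure on $\mathcal X$ with top Lyapunov exponent $\lambda>0$. For $\nu$-almost every $m$ and every $\epsilon$, one has $\omega_\epsilon\le e^{o(T)}$ as $T\to\infty$, uniformly over data (1) with $\sigma\le e^{-\lambda T}$.*

The proofs are in Section VI. Before giving them, we develop the required certificates and present two examples.

## IV. From smooth functions to sums of squares

### A. Preliminaries

Fix a cube $\mathcal B=[-R_0,R_0]^n\supset\mathcal X^1$ so large that each $R_0^2-x_i^2$ lies in the cones of $\mathcal X_0$ and $\mathcal X$ at some fixed degree. In the general proofs we normalize $g$ affinely so that $0\le g\le1$ on $\mathcal B$. We then modify $f$ and $g$ outside $\mathcal B$ so that, on all of $\mathbb R^n$, we have $0\le g\le1$ and a constant $L\ge1$ bounds $f$, $Df$, $D^2f$ and the Lipschitz constant of $g$.

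Given a parameter $N\ge2$, a quantity is *moderate* if it is at most $N^C$.

**Lemma 2.** *Let $\mathcal S$ be $\mathcal X_0$, $\mathcal X$ or $\Omega$, with enclosing box $\mathcal B$ or $[0,T]\times\mathcal B$. Let $S$ be a symmetric polynomial matrix whose degree and norm on the box are at most $N$, and suppose $S\succeq I/N$ on $\mathcal S$. Then $\zeta^\top S\zeta\in\mathcal Q_\omega(\mathcal S)$, with $\omega$ moderate, for every polynomial vector $\zeta$ of degree at most $N$.*

*Proof.* Rescale the box to $[-1,1]^d$. By Markov's inequality, $S\succeq I/(2N)$ at points of the box within $cN^{-4}$ of $\mathcal S$. By the Łojasiewicz inequality, at every other point of the box some $\phi_j\le-\theta$, with $1/\theta$ moderate.

Consider the piecewise linear function equal to $3\sqrt{N/\theta}$ on $(-\infty,-\theta]$ and to $0$ on $[0,\infty)$. By Jackson's theorem, a polynomial $h$ of moderate degree approximates it within $cN^{-1/2}$ on the ranges of the $\phi_j$. On the whole box,
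$$
S':=S-\sum_jh(\phi_j)^2\phi_j\,I-\frac{I}{8N}\succeq\frac I{8N}.
$$
The degree and norm of $S'$ are moderate. Truncating the binomial series for the square root at order $k$ gives $S'=p_k(S')^2+E$, where $\deg E\le kN^C$ and $\|E\|\le N^C\exp(-kN^{-C})$ on the box. For a suitable moderate $k$, the expansion $E=\sum_\alpha E_\alpha\mathsf T_\alpha$ in tensor Chebyshev polynomials thus satisfies $\sum_\alpha\|E_\alpha\|\le1/(8N)$.

It remains to certify each matrix
$$
\|E_\alpha\|I+E_\alpha\mathsf T_\alpha=\tfrac12\sum_\pm(1\pm\mathsf T_\alpha)(\|E_\alpha\|I\pm E_\alpha).
$$
The constant matrices on the right are positive semidefinite. For the scalar factors, use
$$
2(1\pm\mathsf T_\alpha)=(1\pm\mathsf T_\alpha)^2+\sum_i\big(1-\mathsf T_{\alpha_i}(x_i)^2\big)\prod_{j<i}\mathsf T_{\alpha_j}(x_j)^2
$$
and the fact that $1-\mathsf T_k(x_i)^2$ is $1-x_i^2$ times a square. ∎

We also use an elementary observation. If $S$ is symmetric and $a,r>0$, then
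$$
w^\top Sw\ge\theta|w|^2\ \text{ for all }w=(a,y),\ |y|\le r\quad\Longrightarrow\quad S\succeq(\theta-2\|S\|a/r)\,I.\tag{4}
$$
Indeed, every unit vector lies within $a/r$ of $\pm w/|w|$ for one such $w$.

### B. Certificates in a moving frame

Let $T\le N$. Let $a(t)=e^{\ell(t)}\le e^2$, where $\ell$ is a polynomial with moderate degree and moderate supremum norm on $[0,T]$. In particular, $a$ may be exponentially small. Set
$$
\zeta(t,x)=\Big(1,\frac{x-\bar x(t)}{a(t)}\Big),\qquad z=a\zeta=(a,\,x-\bar x).
$$
Although $\zeta$ can be exponentially large, it satisfies $\mathcal L\zeta=M\zeta$ with the moderate matrix
$$
M(t,x)=\mathrm{diag}\Big(0,\ \int_0^1Df\big(\bar x+r(x-\bar x)\big)\,dr-\ell'I\Big).
$$

**Proposition 1.** *Let $v=\zeta^\top P\zeta$, where $P$ is symmetric with moderate $C^2$ norm on $[0,T]\times\mathcal B$. Let $q$ be a quadratic form in $\zeta(0,\cdot)$ with moderate coefficients. Suppose that, for some $\theta\in(0,1]$ with $1/\theta$ moderate,*
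$$
\begin{aligned}
-\mathcal Lv&\ge\theta|\zeta|^2&&\text{on }[0,T]\times\mathcal X^\theta,\\
v-g&\ge\theta|\zeta|^2&&\text{on }\{T\}\times\mathcal X^\theta,\\
q-v&\ge\theta|\zeta|^2&&\text{on }\{0\}\times\mathcal X_0 .
\end{aligned}\tag{5}
$$
*Then $d^\star_\omega\le\langle q\rangle$ for some moderate $\omega$.*

*Proof.* We have $\mathcal Lv=\zeta^\top(\mathcal LP+M^\top P+PM)\zeta$. After halving $\theta$, we may therefore replace $P$ by a $C^1$-close Bernstein polynomial of moderate degree. Each left-hand side in (5) is then $\zeta^\top S\zeta$, where the norm of $S$ and its Lipschitz constant in $x$ are bounded by a moderate $D\ge1$.

Next we make $S$ positive definite on the relevant set $\Omega$, $\mathcal X$ or $\mathcal X_0$, by a quantitative form of Finsler's lemma. Put $r_0=\min\{\rho,\theta/(8D)\}$ and $r_1=\theta r_0/(8D)$.

Suppose $|z|\le r_1$. The inequality in (5) holds throughout $B(\bar x(t),r_0)$, where $S$ varies by at most $\theta/4$. Hence (4) gives $S(t,x)\succeq(3\theta/4-2Dr_1/r_0)I=\theta I/2$.

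Suppose instead $|z|\ge r_1$. Split a vector $w$ into components parallel and orthogonal to $z$. By (5) and Young's inequality,
$$
w^\top Sw\ge\tfrac\theta2|w_\parallel|^2-(2D^2/\theta+D)|w_\perp|^2 .
$$
Adding the positive semidefinite matrix $4D^2\theta^{-1}r_1^{-2}(|z|^2I-zz^\top)$ to $S$ therefore yields $S\succeq\theta I/2$ in both cases. This leaves $\zeta^\top S\zeta$ unchanged, and $\|S\|$ remains moderate.

The only non-polynomial ingredients of $\zeta$ and $S$ are now $\bar x$, $a$ and $1/a$. These are holomorphic and bounded by $\exp(N^C)$ within distance $N^{-C}$ of $[0,T]$. For $\bar x$ this follows from Picard's theorem, and for $a^{\pm1}$ from Markov's inequality and Taylor expansion of $\ell$. By Bernstein's theorem on analytic functions, for any fixed $C'$ they can be replaced by polynomials of moderate degree with $C^1$ error $\exp(-N^{C'})$.

Call the results $\hat\zeta$ and $\hat S$, and put $\hat v=\hat\zeta^\top P\hat\zeta$. All expressions involved have moderate degree and coefficients bounded by $\exp(N^C)$. For large $C'$, each polynomial in (2) formed from $\hat v$ and $q$ thus equals $\hat\zeta^\top\hat S\hat\zeta+\varrho$, where $\varrho$ is a polynomial and $|\varrho|,\|\hat S-S\|\le\theta/8$ on the box. The first entry of $\hat\zeta$ is $1$, so $\varrho$ can be absorbed into the top-left entry of $\hat S$. Lemma 2 finishes the proof. ∎

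## V. Examples

### A. The Lorenz system

Consider
$$
\dot x_1=10(x_2-x_1),\qquad\dot x_2=x_1(28-x_3)-x_2,\qquad\dot x_3=x_1x_2-\tfrac83x_3 .
$$
Let $\mathcal A$ be its chaotic attractor [16] and $\nu$ the physical measure on $\mathcal A$. Let $\mathcal X_0$ lie in the basin of $\mathcal A$. For $\mathcal X$ one may take any sufficiently large ball.

**Theorem 3.** *For $\nu$-almost every $m$ and every $\epsilon\in(0,1]$, there is a constant $C_{m,\epsilon}$ such that*
$$
\omega_\epsilon\le C_{m,\epsilon}\,T^{C}
$$
*for all $T\ge1$ and all $\sigma,\Sigma$ satisfying (1). The exponent does not depend on $m$ or $\epsilon$.*

The proof is in Section VI-D. No relation between $\sigma$ and $T$ is assumed. Moreover, the semidefinite program is not supplied with the nominal trajectory or its linearization, which enter only the analysis.

### B. A planar saddle connection

Consider the system
$$
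\dot x_1=x_1x_2(1-x_1^2),\qquad\dot x_2=1-x_2^2
$$
on the invariant square $\mathcal X_0=\mathcal X=\{1-x_1^2\ge0,\ 1-x_2^2\ge0\}$. Every trajectory converges to an equilibrium. Take $g=((1-x_1)/2)^6$, $m=(0.5,-0.9)$ and $\Sigma=\sigma^2I$ with $\sigma=0.05$.

**Theorem 4.** *For $T\ge3$ one has $p^\star<0.03$, whereas $d^\star_\omega\ge0.1$ for all $\omega<c\,e^{T/2}$.*

*Proof.* The sign of $x_1$ is conserved, and $x_1<0$ has probability at most $0.01$ by Chebyshev's inequality. Hence $p^\star\le1/64+0.01<0.03$.

Let $(v,q)$ satisfy (2) with $\langle q\rangle<0.1$. Following trajectories forward and backward gives $0\le v\le\max_{\mathcal X}q$ on $\Omega$. In particular $q\ge0$ on $\mathcal X$, so $\max_{\mathcal X}q\le C$ by Lemma 1.

Let $x^+=(0.5,-\tanh\frac T2)$ and $x^-=(-0.9,-\tanh\frac T2)$. The vector $d=x^+-m$ satisfies $|d|<2\sigma$. An admissible law is obtained by placing mass $1/5$ at $x^+$ and the rest on the vertices of a rectangle, with mean $m-d/4$ and covariance $\frac54\sigma^2I-\frac5{16}dd^\top$. Thus $q(x^+)<1/2$.

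Along the trajectories from $x^\pm$ we have $x_2=\tanh(t-T/2)$, and $x_1/\sqrt{1-x_1^2}$ is proportional to $\cosh(t-T/2)$. So $x_1(T)=x_1(0)$, while at time $T/2$ the trajectories pass through points $(\xi^\pm,0)$ with $|\xi^\pm|\le\min\{0.7,5e^{-T/2}\}$. The polynomial $\varphi(\xi)=v(T/2,\xi,0)$ is bounded by $C$ on $[-1,1]$ and satisfies
$$
\varphi(\xi^+)\le q(x^+)<0.5,\qquad\varphi(\xi^-)\ge0.95^6>0.7 .
$$
Bernstein's inequality gives $|\varphi'|\le C\omega$ on $[-0.7,0.7]$, whence $\omega\ge c\,e^{T/2}$. ∎

## VI. Proofs

### A. Linearization around the nominal trajectory

**Lemma 3.** *Let $R\ge1$, $\delta\in[0,1]$ and $\beta:=10LTK^2R\eta\le1$. Let $\gamma$ satisfy (3), let $\gamma(0),x_0\in B(m,R\sigma)$, and put $d(t)=\gamma(t)-\Phi_t(x_0)$. Whenever $s(t)\le\eta$,*
$$
|d(t)-A(t,0)d(0)|\le s(t)\big(2K\delta+\beta|d(0)|/\sigma\big).
$$

*Proof.* At these times $\|A(t,r)\|\le Ks(t)/s(r)$ and $\|A(t,0)\|\le s(t)/\sigma$. Suppose both curves stay within $5KRs$ of $\bar x$ up to time $t$, and let $D=\max_{[0,t]}|d|/s$. Then
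$$
|\dot d-Df(\bar x)d|\le|\dot\gamma-f(\gamma)|+5LKRs|d| .
$$
Variation of constants gives $|d-A(\cdot,0)d(0)|/s\le K\delta+\beta D/2$ on $[0,t]$. Hence $D\le2(|d(0)|/\sigma+K\delta)$, and the estimate follows. Comparing either curve with $\bar x$ in the same way shows that it stays within $4KRs$ of $\bar x$. By continuity, the supposition holds at all the times considered. ∎

### B. Proof of Theorem 1

Set $N=2T\min\{K,1/\sigma\}/(\epsilon\delta)$. By Proposition 1, and after rescaling $\epsilon$, it suffices to satisfy (5) with $\langle q\rangle\le p^\star_\delta+C\epsilon$ when $\epsilon\le1/2$.

*Step 1: the scale function.* Suppose first that $\sigma\le\epsilon e^{-(L+1)T}$. Take
$$
a=\epsilon e^{-(L+1)(T-t)},\qquad v=g(\bar x(T))+2L\epsilon\big(|\zeta|^2+1-t/T\big),\qquad q=(v+\epsilon|\zeta|^2)|_{t=0}.
$$
Since $\mathcal L|\zeta|^2\le-2(|\zeta|^2-1)$, conditions (5) hold with $\theta=\epsilon/T$. Moreover $\langle q\rangle\le g(\bar x(T))+C\epsilon$, and $g(\bar x(T))\le p^\star+C\epsilon$ by Grönwall's inequality. This settles the case.

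From now on $\log(1/\sigma)$ is moderate. The function $\log s$ is nondecreasing and $L$-Lipschitz. So is its Bernstein polynomial of degree $\lceil L^2T^2\rceil$, which approximates it within $1$ and agrees with it at $t=0$. Let $\ell$ be this polynomial plus $t/T$. Then
$$
a(0)=\sigma,\qquad s/e\le a\le e^2s,\qquad1/T\le\ell'\le L+1 .\tag{6}
$$

*Step 2: a penalized value function.* Let $\Lambda=100L/\delta^2$ and $\pi(x)=\min\{1,\mathrm{dist}(x,\mathcal X^{\delta/2})\}$. Define
$$
u(t,x)=\sup_{\gamma(t)=x}\left\{g(\gamma(T))-\Lambda\int_t^T\Big(\frac{|\dot\gamma-f(\gamma)|}{s}+\pi(\gamma)\Big)dr\right\},
$$
where $\gamma$ ranges over absolutely continuous paths in $\mathbb R^n$. Then $-\Lambda T\le u\le1$ and $u(T,\cdot)=g$. Also, $u$ does not increase along trajectories in $\mathcal X^{\delta/2}$, so $u(0,\cdot)\ge0$ on $\mathcal X_0$.

Moving the starting point of a path by an arbitrarily fast initial correction shows that
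$$
|u(t,x)-u(t,y)|\le\Lambda|x-y|/s(t).\tag{7}
$$
Furthermore, $|u(t+h,x)-u(t,x)|\le C\Lambda h/s(t)$ for $h>0$. One direction follows from (7) and $u(t,x)\ge u(t+h,\Phi_h(x))-\Lambda h$. For the other, restrict a path from $(t,x)$ to $[t+h,T]$ and apply (7), using
$$
|\gamma(t+h)-x|\le Lh+\int_t^{t+h}|\dot\gamma-f(\gamma)|\,dr .
$$
Since $s$ is nondecreasing, the contribution of the integral is covered by the discarded penalty.

A path from $\mathcal X_0$ with total penalty at most $2$ is a $\delta$-path. Indeed, the integral in (3) is at most $2/\Lambda\le\delta/8$. To leave $\mathcal X^\delta$, the path would have to spend time at least $\delta/(8L)$ where $\pi\ge\delta/4$, at a penalty exceeding $2$.

Nearly optimal paths from $\mathcal X_0$ have penalty at most $2$. Lemma 1 thus provides a quadratic $q_0\ge u(0,\cdot)$ on $\mathcal X_0$ with $\langle q_0\rangle\le p^\star_\delta+\epsilon$. It also shows that $q_0=\zeta^\top Q\zeta|_{t=0}$ with $\|Q\|\le C$. Put
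$$
H_0=Q+4\epsilon I,\qquad q_1=\zeta^\top H_0\zeta|_{t=0},\qquad q=q_1+\epsilon|\zeta(0,\cdot)|^2 .
$$
Then $\langle q\rangle\le p^\star_\delta+C\epsilon$.

We construct $v$ separately on $I_1=\{t:a(t)<\eta\}$ and $I_2=\{t:a(t)\ge\eta/2\}$, for a threshold $\eta$ with moderate reciprocal. If $K>1/\sigma$, we take $\eta=\sigma$, so that $I_1$ is empty and Step 3 is skipped. Otherwise $K$ is moderate, and $\eta$ is chosen in Step 3.

*Step 3: small spread.* If $I_1$ is nonempty then $\sigma<\eta$. Since $q_0\ge0$ on $B(m,\rho)$, (4) gives $Q\succeq-C\eta I$. Hence $\epsilon I\preceq H_0\preceq CI$ provided $\eta\le c\epsilon$.

Let $U(t,r)$ be the propagator of $M_0(t)=M(t,\bar x(t))$, namely
$$
U(t,r)=\mathrm{diag}\big(1,\ A(t,r)\,a(r)/a(t)\big).
$$
By (6), $\|U(t,r)\|\le CK$ for $r\le t$ in $I_1$. For a parameter $\alpha\in(0,1]$ with moderate reciprocal, define
$$
G=\int_0^tU(t,r)U(t,r)^\top dr,\qquad H=\big(U(t,0)H_0^{-1}U(t,0)^\top+\alpha^2G\big)^{-1},\qquad V=\zeta^\top H\zeta .
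$$
This is linear covariance propagation with artificial noise of intensity $\alpha$. We have $\|G\|\le CTK^2$ and
$$
c\alpha^2I\preceq H^{-1}\preceq CTK^2\epsilon^{-1}I,\qquad \dot H+M_0^\top H+HM_0=-\alpha^2H^2 .\tag{8}
$$
The lower bound comes from the first term of $H^{-1}$ if $t\le1$, and from the integral over $[t-1,t]$ otherwise. These bounds do not depend on $\eta$.

We claim that $\alpha$, and then $\eta$, can be chosen so that
$$
\min\{V,2\}\ge u+2\epsilon\qquad\text{on }I_1\times\mathcal B.\tag{9}
$$
Since $u\le1$, only points with $V\le2$ matter. At such a point write $U=U(t,0)$ and $\xi=(\xi_0,y)=H_0^{-1}U^\top H\zeta$. Then
$$
\zeta=U\xi+\alpha^2GH\zeta,\qquad V=\xi^\top H_0\xi+\alpha^2(H\zeta)^\top G(H\zeta).
$$
Consequently $|\xi|\le R:=\sqrt{2/\epsilon}$ and $|\zeta-U\xi|\le\Delta:=C\alpha K\sqrt T$. We may assume $\Delta\le1$.

Let $x_0=m+\sigma y$, which lies in $\mathcal X_0$ if $R\eta\le\rho$. The first component of $\zeta-U\xi$ gives $|\xi_0-1|\le\Delta$, so $q_1(x_0)\le V+C\Delta$. The remaining components and Lemma 3 give
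$$
|x-\Phi_t(x_0)|\le Cs(t)(\Delta+TK^2R^2\eta).
$$
We also have $u(t,\Phi_t(x_0))\le u(0,x_0)\le q_1(x_0)-4\epsilon$. By (7),
$$
u(t,x)\le V-4\epsilon+C\Lambda(\Delta+TK^2R^2\eta).
$$
This proves (9) with $1/\alpha$ and $1/\eta$ moderate.

Next we correct $V$ for the nonlinearity. From (8) and $\|M-M_0\|\le La|\zeta|$ we obtain
$$
\mathcal LV\le-\alpha^2|H\zeta|^2+2La|\zeta|^2|H\zeta|\le-\tfrac12\alpha^2|H\zeta|^2+Da^2V^2,
$$
with $D$ moderate and independent of $\eta$. Define $v_1$ by
$$
\frac1{v_1}=\frac1V+DTa^2,\qquad\text{that is,}\qquad v_1=\zeta^\top\frac{H}{1+DT\,z^\top Hz}\,\zeta .
$$
By (8), the matrix in this formula has moderate $C^2$ norm and a moderate inverse on $I_1\times\mathcal B$. Since $\ell'\ge1/T$, we have $\mathcal L(1/v_1)\ge\frac12\alpha^2|H\zeta|^2/V^2$, and so
$$
-\mathcal Lv_1\ge\tfrac12\alpha^2|H\zeta|^2(v_1/V)^2\ge N^{-C}|\zeta|^2 .
$$
Finally, decrease $\eta$ so that $4DT\eta^2\le\epsilon$. By (9),
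$$
V\ge v_1\ge\min\{V,2\}-4DT\eta^2\ge u+\epsilon .\tag{10}
$$
In particular $v_1(0,\cdot)\le q_1$. If $T\in I_1$, then (10) and $g\le1$ give $v_1-g\ge\epsilon v_1/2\ge N^{-C}|\zeta|^2$ at $t=T$.

*Step 4: large spread.* Extend $u$ beyond $[0,T]$ so that it is constant along trajectories there. At times within distance $1$ of $I_2$, it has a moderate Lipschitz constant by Step 2. It also satisfies $\mathcal Lu\le0$ almost everywhere over the interior of $\mathcal X^{\delta/2}$.

Mollify $u$ in $(t,x)$ at a scale $r<\delta/4$. The result $\tilde u$ satisfies $|\tilde u-u|\le N^Cr$ on $I_2\times\mathcal B$. Because $f$ is Lipschitz, it also satisfies $\mathcal L\tilde u\le N^Cr$ on $I_2\times\mathcal X^{\delta/4}$. Choose $r$ so that both bounds are at most $\epsilon/(8T)$, and set
$$
v_2=\tilde u+\tfrac\epsilon4+\tfrac\epsilon2(1-t/T).
$$
This function has moderate $C^2$ norm, and on the respective sets
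$$
u+\epsilon/8\le v_2\le u+\epsilon,\qquad-\mathcal Lv_2\ge\epsilon/(4T).\tag{11}
$$
We can write $v_2=\zeta^\top\mathrm{diag}(v_2,0)\,\zeta$, and $|\zeta|$ is moderate on $I_2\times\mathcal B$. So $v_2$ satisfies the conditions in (5) at all times in $I_2$.

*Step 5: gluing.* Fix a smooth nonincreasing $\chi_0$ equal to $1$ on $[0,0.6]$ and to $0$ on $[0.9,\infty)$. Put $\chi(t)=\chi_0(a(t)/\eta)$ and $v=\chi v_1+(1-\chi)v_2$. Then $v$ has the form required by Proposition 1, and
$$
\mathcal Lv=\chi\mathcal Lv_1+(1-\chi)\mathcal Lv_2+\dot\chi\,(v_1-v_2).
$$
The last term is nonpositive by (6), (10) and (11). Hence $v$ and $q$ satisfy (5). ∎

### C. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $(v,q)$ satisfy (2). Since $p_\delta^\star\le1$ and $\langle q\rangle\ge0$, we may assume $\langle q\rangle\le2$ and $\delta\le\omega^{-2}$. Invariance and Lemma 1 give $0\le v\le C\sigma^{-2}$ on $\Omega$.

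By Markov's inequality for convex bodies [19], derivatives of $v$ of order $k$ are at most $C(C\omega^2)^k\sigma^{-2}$ on $\Omega$. Taylor expansion extends the bounds for $k\le2$ to $[0,T]\times\mathcal X^\delta$. On that set we therefore have $\mathcal Lv\le C\omega^4\sigma^{-2}\delta$ and $g-v(T,\cdot)\le C\omega^2\sigma^{-2}\delta$. Integrating
$$
\tfrac d{dt}v(t,\gamma)=\mathcal Lv+\nabla v\cdot(\dot\gamma-f(\gamma))
$$
along a $\delta$-path yields $g(\gamma(T))\le q(\gamma(0))+CT\omega^4\sigma^{-2}\delta$. Now take expectations. ∎

*Proof of Corollary 1.* (i) Let $R=2\sqrt{n/\epsilon}$. An admissible law has mass at most $\epsilon/4$ outside $B(m,R\sigma)$. For a $\delta$-path starting inside this ball, apply Lemma 3 up to time $\tau$ and Grönwall's inequality afterwards. This gives
$$
|\gamma(T)-\Phi_T(\gamma(0))|\le3K\delta e^{L(T-\tau)}.
$$
Hence $p^\star_\delta\le p^\star+\epsilon/2$ for $\delta=\epsilon e^{-L(T-\tau)}/(12KL)$, and Theorem 1 applies.

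(ii) Almost every $m$ is Lyapunov regular [20]. Thus $\log\Gamma(t)=\lambda t+o(t)$, and $\log\|A(t,r)\|\le\lambda(t-r)+o(T)$ uniformly for $0\le r\le t\le T$. So $K=e^{o(T)}$, and we may take $\eta=e^{-o(T)}$ in (i). If $\tau<T$, then $\eta\le\sigma\Gamma(\tau)\le e^{-\lambda(T-\tau)+o(T)}$, which gives $T-\tau=o(T)$. ∎

### D. Proof of Theorem 3

We use the following known properties of the Lorenz attractor.

- **(L1)** ([16]; [17, §1.1, Prop. 2.1].) Over $\mathcal A$ there is a continuous invariant splitting $E^s\oplus E^{cu}$, of dimensions $1$ and $2$, with $f\in E^{cu}$. It satisfies $\|D\Phi_t|_{E^s}\|\le Ce^{-ct}$ and $|\det D\Phi_t|_{E^{cu}}|\ge ce^{ct}$ for $t\ge0$. Through each $y\in\mathcal A$ passes a curve $W(y)$, tangent to $E^s_y$ and continuous in $y$ in the $C^1$ topology, with $|\Phi_t(x)-\Phi_t(y)|\le Ce^{-ct}$ for $x\in W(y)$.
- **(L2)** ([17, Thms. B and C, §1.4].) The measure $\nu$ is ergodic with support $\mathcal A$, and Lebesgue-almost every orbit in the basin equidistributes to $\nu$. The attractor contains an unstable surface tangent to $E^{cu}$.
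- **(L3)** ([18].) For Lipschitz $\varphi_1,\varphi_2$, the $\nu$-covariance of $\varphi_1$ and $\varphi_2\circ\Phi_t$ is at most $Ce^{-ct}\|\varphi_1\|_{\rm Lip}\|\varphi_2\|_{\rm Lip}$ in modulus. The flow on $(\mathcal A,\nu)$ is modelled by a suspension over a cross-section whose return time has exponential tails.

*Step 1: typical means.* A point where $|f|\le r$ needs time at least $L^{-1}\log(c/r)$ to reach the cross-section. So (L3) gives $\nu(|f|\le r)\le Cr^c$. Covering $\mathcal A$ by balls of radius $r/2$ shows that $\nu\{x:\nu(B(x,r))\le h\}\le Chr^{-3}$ for $r\le1$.

Apply the Borel–Cantelli lemma at integer times and dyadic radii, and use bounded distortion over unit times. For $\nu$-almost every $m$ we obtain $c_m>0$ such that
$$
|f(\bar x(t))|\ge c_m(1+t)^{-C},\qquad\nu\big(B(\bar x(t),r)\big)\ge c_m\,r^4(1+t)^{-2}\tag{12}
$$
for all $t\ge0$ and $r\le1$. Fix such an $m$ with orbit dense in $\mathcal A$, so that $\mathcal A\subset\mathcal X$, and fix a small $\epsilon$. Call a quantity *polynomial* if it is at most $C_{m,\epsilon}T^C$. By (12), $b=\min_{[0,T]}\min\{1,|f(\bar x)|\}$ has polynomial reciprocal.

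*Step 2: transient growth.* Let $J(t,r)=|\det A(t,r)|_{E^{cu}}|$. In orthonormal frames of $E^{cu}$ with first vector $f/|f|$, the restriction of $A(t,r)$ is upper triangular and has a bounded generator. Its diagonal entries are
$$
A_{11}(t,r)=\frac{|f(\bar x(t))|}{|f(\bar x(r))|}\in[cb,C/b],\qquad A_{22}(t,r)=\frac{J(t,r)}{A_{11}(t,r)}.
$$
By (L1), $J(r',r)\le Ce^{-c(t-r')}J(t,r)$ for $r\le r'\le t$. Hence
$$
|A_{12}(t,r)|\le C\int_r^tA_{11}(t,r')A_{22}(r',r)\,dr'\le Cb^{-2}J(t,r).
$$
Since $E^s$ is contracted, $cbJ\le\|A\|\le Cb^{-2}J$. As $J$ is multiplicative and bounded below, it follows that
$$
cb\,J(t,0)\le\Gamma(t)\le Cb^{-2}J(t,0),\qquad K\le Cb^{-5}.\tag{13}
$$
Thus $K$ is polynomial.

Take $\eta=c_0b^3\sqrt\epsilon/(TK^2)$ with $c_0$ small, and let $\tau$ be as in Corollary 1. That corollary proves the theorem unless
$$
T-\tau\ge C\log T+C_{m,\epsilon},\tag{14}
$$
where we are free to choose both constants large. Assume (14), and let $g_{\max}=\max_{\mathcal A}g$. We show that $p^\star_\delta\le g_{\max}+C\epsilon$ for some $\delta$ depending only on $\epsilon$, and that $p^\star\ge g_{\max}-C\epsilon$. Theorem 1 and a rescaling of $\epsilon$ then complete the proof.

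*Step 3: the upper bound.* Choose $t_0$ such that $\Phi_t(\mathcal X_0\cup\mathcal A^\epsilon)\subset\mathcal A^{\epsilon/2}$ for all $t\ge t_0$. Split $[0,T]$ into intervals with lengths in $[t_0,2t_0]$. On each of them, a $\delta$-path deviates from the trajectory with the same starting point by at most $\delta e^{2Lt_0}$. If this is at most $\epsilon/2$, induction gives $\gamma(T)\in\mathcal A^\epsilon$. Hence $p^\star_\delta\le g_{\max}+L\epsilon$.

*Step 4: the lower bound for $\sigma\ge\sigma_1:=\rho\sqrt\epsilon/3$.* The curves $W(y)$ through the surface in (L2) are transverse to it, so they fill a neighbourhood of a point of $\mathcal A$. By equidistribution, every nonempty open subset $O$ of the basin has an image $\Phi_{t_1}(O)$ meeting some $W(y)$. By continuity, this image meets $W(y')$ for all $y'\in\mathcal A$ near $y$. Mixing and (L1) then show that, for all large $T$, the set $O$ meets
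$$
Z_T=\{x:\ g(\Phi_T(x))\ge g_{\max}-2\epsilon\}.
$$
By compactness, $Z_T\cap B(m,\rho)$ is $\epsilon\sigma_1$-dense in $B(m,\rho)$ once $T\ge C_{m,\epsilon}$.

Lemma 1 gives a quadratic $q\ge g\circ\Phi_T$ on $\mathcal X_0$ with $\langle q\rangle\le p^\star+\epsilon$, which is $C/\sigma$-Lipschitz on $B(m,4\sigma)$. Thus $q\ge g_{\max}-C\epsilon$ on $B(m,\sqrt5\,\sigma)$. This ball supports an admissible law, so $p^\star\ge g_{\max}-C\epsilon$.

*Step 5: the lower bound for $\sigma<\sigma_1$.* Put $\epsilon_1=\epsilon/\kappa$ and $r=c_0b^3\eta\epsilon_1$. We claim that for every $y\in\mathcal A\cap B(\bar x(\tau),r)$ there exist $x_0$ and $t'$ with
$$
|x_0-m|\le\epsilon_1\sigma,\qquad|t'|\le\epsilon,\qquad\Phi_{\tau+t'}(x_0)\in W(y).\tag{15}
$$
If $\tau=0$, then $\sigma\ge\eta$, and we take $x_0=y$ and $t'=0$.

Otherwise $\sigma\Gamma(\tau)=\eta$. Let $w\in E^{cu}_m$ be a unit vector orthogonal to $f(m)$. For $\xi\in\mathbb R^2$ with $|\xi|\le\epsilon_1$, Lemma 3 gives
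$$
\Phi_{\tau+\eta\xi_2}(m+\sigma\xi_1w)=\bar x(\tau)+\eta F\xi+\varrho(\xi),\qquad|\varrho(\xi)|\le CTK^2\eta^2\epsilon_1\le Cr .
$$
Here $F$ has columns $A(\tau,0)w/\Gamma(\tau)$ and $f(\bar x(\tau))$. It maps onto $E^{cu}_{\bar x(\tau)}$, has bounded norm, and has determinant of modulus $J(\tau,0)|f(m)|/\Gamma(\tau)\ge cb^3$ by (13). So $\|F^{-1}\|\le Cb^{-3}$.

Use coordinates $E^s\oplus E^{cu}$ centred at $\bar x(\tau)$, and write $\varrho=\varrho^s+\varrho^{cu}$. By (L1), $W(y)$ contains the graph of a $1$-Lipschitz map $\psi$ from a fixed neighbourhood of $0$ in $E^s$ into $E^{cu}$, with $|\psi(0)|\le Cr$. For small $c_0$, the continuous map
$$
\xi\mapsto(\eta F)^{-1}\big[\psi(\varrho^s(\xi))-\varrho^{cu}(\xi)\big]
$$
sends the disc $|\xi|\le\epsilon_1$ into itself. Brouwer's theorem gives a fixed point, which proves (15).

Now apply (L3) to nonnegative bump functions supported in $B(\bar x(\tau),r)$ and in $\{g>g_{\max}-\epsilon\}$. By (12), they can be chosen so that their Lipschitz norms and the reciprocals of their integrals are polynomial. Under (14), there is therefore $y\in\mathcal A\cap B(\bar x(\tau),r)$ with $g(\Phi_{T-\tau}(y))>g_{\max}-\epsilon$. By (L1), the corresponding $x_0$ in (15) satisfies $g(\Phi_T(x_0))\ge g_{\max}-C\epsilon$.

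Place mass $1-\epsilon$ at $x_0$, and let $d=x_0-m$. The law is admissible if the remaining mass lies in $\mathcal X_0$ and has mean $m-(1-\epsilon)d/\epsilon$ and covariance
$$
\Sigma/\epsilon-(1-\epsilon)\,dd^\top/\epsilon^2 .
$$
This matrix is positive semidefinite because $|d|\le\epsilon\sigma/\kappa$. Six equally weighted points on its principal axes realize these moments. They lie within $\sigma+\sigma\sqrt{3/\epsilon}\le\rho$ of $m$, hence in $\mathcal X_0$. Therefore $p^\star\ge g_{\max}-C\epsilon$. ∎

## VII. Conclusion

The SOS approach to uncertainty propagation is backward stable at a degree that is polynomial in the time horizon and the transient growth factor, and independent of the initial variance. On invariant convex sets, the optimal degree is determined up to polynomial factors by the sensitivity of the worst-case expectation to disturbances. This is why the Lorenz system admits certificates of polynomial size while a planar system without chaos does not.

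Our exponents are not optimized, and they depend on the dimension, so the results describe scaling and do not predict practical degrees. The dependence of $C_{m,\epsilon}$ on $\epsilon$ in Theorem 3 is not quantified. It also remains open whether that theorem extends to attractors with several distinct positive Lyapunov exponents, where an ensemble can be macroscopic in one unstable direction and exponentially thin in another.
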